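# The Price of Bayes Assistance in Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequentist, assisted by Bayes, prediction-powered inference (FAB-PPI) shortens the PPI interval when the predictor is nearly unbiased and lengthens it at intermediate bias. We bound how far any method can improve this exchange, for a scalar parameter in the Gaussian limit of PPI at level $1-\alpha\ge 1/2$. Let $z=z_{1-\alpha/2}$. If a valid region is never more than a fraction $\varepsilon$ longer than PPI in expectation, its relative gain $g$ at any bias satisfies
$$\Phi(-z(1-g))+\Phi(-z(1+g+2\varepsilon))\le\alpha .$$
This bound is asymptotically sharp as $\varepsilon\to0$, and uniformly in $\varepsilon$ as $\alpha\to0$. For every prior on the bias, we find the exact leading constant of the best average gain as $\varepsilon\to0$. We also show that a gain at zero bias forces a loss at a nonzero multiple of one explicit bias value. The impossibility results extend to nonparametric estimation of a bounded mean near a calibrated predictor.

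## 1 Introduction

Machine learning predictions can make up for a shortage of labels, provided their bias is corrected. Prediction-powered inference (Angelopoulos et al., 2023a,b) estimates this bias, called the rectifier, from a small labelled sample. Cortinovis and Caron (2025) put a prior on the rectifier and obtain FAB-PPI, whose regions keep frequentist coverage and are shorter when the rectifier is small. Under their horseshoe prior, the regions return to standard PPI when the rectifier is very large. In between, their simulations show regions that are longer than those of PPI. We ask how much of this loss is necessary.

More precisely, let $\delta$ be the rectifier in units of its standard error. Let $g(\delta)$ be the fraction of expected length that a valid region saves relative to PPI, and call $-\inf_\delta g(\delta)$ its *cost*. We work with a scalar parameter, in the Gaussian limit, with $\alpha\le1/2$. There, the amount of unlabelled data enters only through the correlation $\rho\in(0,1]$ between the estimators of the parameter and of the rectifier. Unlimited unlabelled data correspond to $\rho=1$. Write $z=z_{1-\alpha/2}$ and
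$$T=2\rho z .$$
Our bounds cover all valid regions, including randomised and disconnected ones. We show that the price of a gain is:

- **Explicit.** Gain and cost obey the inequality in the abstract. For $\rho=1$, it determines the best gain at every cost up to a factor $1-2\alpha$.
- **Localised.** If $g(0)>0$, then $g(jT)<0$ for some integer $j\neq0$. If losses are confined to $|\delta|\le B$, with $B/T$ not an integer, the best ratio of gain to cost at small cost is $2\lfloor B/T\rfloor$.
- **Quadratic for small gains.** As the cost $\varepsilon$ tends to zero, the best gain at $\delta=0$ is $(1+o(1))\sqrt{2\varepsilon}/z$, for every fixed $\rho$. Under a symmetric unimodal prior $\pi$, the best average gain is this quantity times $\pi([-\rho z,\rho z])$.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 applies them to FAB-PPI, and Section 6 describes their limits. Proofs are in Sections S1–S3.

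## 2 Related Work

FAB regions go back to Pratt (1961, 1963) and were named by Yu and Hoff (2018). Pratt found the least expected length attainable at one point when the cost is unrestricted. Armstrong and Kolesár (2018) extend this to convex parameter spaces. At the other extreme, Joshi (1969) proved that the $z$-interval is admissible, so that no gain is free. Neither result quantifies the trade-off in between.

Several constructions keep the cost finite. They include the modified Pratt interval of Benjamini et al. (1998), the intervals of Farchione and Kabaila (2008), and the bounded-influence regions of Cortinovis and Caron (2024). Kabaila and Giri (2009) optimise intervals numerically for a pair of correlated estimators like ours, and Kabaila and Kong (2016) compute numerical lower bounds for constrained problems of this kind. We know of no earlier closed-form bound that is sharp for this trade-off. Within PPI, Ling et al. (2026) shorten intervals by learning the law of the bias across tasks. Their coverage is averaged over biases, so our bounds do not apply to it.

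Optimising a Bayes risk under a cap on the maximum risk is the programme of Hodges and Lehmann (1952). Bickel (1983) studied it for point estimation of a normal mean. Two ingredients of our proofs have precedents in estimation. Mallows (1978) proposed geometric weights on a lattice as a least favourable prior, and bounding Bayes improvements by a Dirichlet form is central to Brown (1971). For confidence regions the confidence level dictates the lattice spacing, which is what makes our constants explicit.

## 3 Background

### 3.1 Prediction-Powered Inference

We observe $n$ labelled pairs $(X_i,Y_i)$ and $N$ unlabelled inputs, and have a predictor $f$. For the mean $\theta^\star=\mathbb E[Y]$, the rectifier is $\Delta=\mathbb E[f(X)-Y]$. Under the usual moment conditions, the PPI or PPI++ estimator $\widehat\theta$ and the sample rectifier $\widehat\Delta$ are jointly asymptotically normal. Dividing each by its standard error, and choosing the sign of the second, leads to the model
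$$
\begin{pmatrix}U\\V\end{pmatrix}\sim\mathcal N\left(\begin{pmatrix}\mu\\ \delta\end{pmatrix},\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\right),\qquad(\mu,\delta)\in\mathbb R^2, \tag{1}
$$
with target $\mu$. Throughout, $\rho\in(0,1]$ is known and $\alpha\in(0,1/2]$. The case $\rho=1$, where $\mathbb E[f(X)]$ is known, is the one on which the experiments of Cortinovis and Caron (2025) concentrate. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

A jointly measurable, possibly randomised region $\mathcal C$ is *valid* if $\Pr_{\mu,\delta}(\mu\in\mathcal C)\ge1-\alpha$ for all $(\mu,\delta)$. The PPI interval is $U\pm z$. As the prior information concerns only $\delta$, we set
$$
L(\delta)=\sup_\mu\mathbb E_{\mu,\delta}[\mathrm{vol}(\mathcal C)],\qquad g(\delta)=1-\frac{L(\delta)}{2z}.
$$

**Definition 3.1.** For a probability measure $\pi$ on $\mathbb R$, $\varepsilon>0$ and $B\in(0,\infty]$, let $\Gamma_\pi(\varepsilon,B)$ be the supremum of $\int g\,d\pi$ over valid regions satisfying
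$$g(\delta)\ge-\varepsilon\ \text{ for all }\delta,\qquad g(\delta)\ge0\ \text{ for }|\delta|>B .$$
We write $\Gamma_0$ when $\pi$ is the point mass at zero.

A finite $B$ expresses a quantitative form of robustness: beyond that bias, the method must be as good as PPI.

### 3.2 Spending Functions

FAB regions split the error $\alpha$ unequally between the two tails (Puza and O'Neill, 2006; Yu and Hoff, 2018). We combine this with the classical construction of similar tests by conditioning. Given a measurable $w:\mathbb R\to(0,1)$, put $u=z_{1-\alpha w}$, $v=z_{1-\alpha(1-w)}$ and
$$
\mathcal C_w=\{t:\ -u(S_t)\le U-t\le v(S_t)\},\qquad S_t=V-\rho(U-t). \tag{2}
$$
Since $S_\mu$ is independent of $U-\mu$, the coverage is exactly $1-\alpha$ at every $(\mu,\delta)$. All our constructions have this form.

## 4 The Trade-off Between Gain and Cost

### 4.1 A Closed-Form Bound

Along the curve $\Phi(-a)+\Phi(-b)=\alpha$, as $a$ increases from $z$ to infinity, $b$ decreases from $z$ to $z_{1-\alpha}\ge0$ and $a+b$ increases strictly. Each $\varepsilon>0$ therefore determines a unique pair $a>z>b$ with
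$$
\Phi(-a)+\Phi(-b)=\alpha,\qquad a+b=2z(1+\varepsilon). \tag{3}
$$
The following result is proved in Section S3.1.

**Theorem 4.1 (Gain at a given cost).** *Let $c=a+b$ and $q=\phi(a)/\phi(b)$. Every valid region in model (1) satisfies, for every $\delta$,*
$$
\sum_{j\in\mathbb Z}q^{|j|}\{c-L(\delta+j\rho c)\}\le a-b. \tag{4}
$$
*In particular, a region of cost at most $\varepsilon$ has $g(\delta)\le1-b/z$ for every $\delta$. Moreover,*
$$
\Big(1-\frac{2\Phi(-\rho z_{1-\alpha})}{\rho^2}\Big)\Big(1-\frac bz\Big)\le\Gamma_0(\varepsilon,\infty)\le1-\frac bz. \tag{5}
$$

Because $\Phi(-x)+\Phi(x-c)$ decreases for $x\le c/2$, the bound $g\le1-b/z$ is the inequality in the abstract.

The first factor in (5) equals $1-2\alpha$ when $\rho=1$. For any fixed $\rho$, it tends to one as $\alpha\to0$. In that limit $z-z_{1-\alpha}\sim(\log2)/z$, and $\Phi(-z-x/z)/\Phi(-z)\to e^{-x}$ locally uniformly. Solving (3) then gives the entire limiting frontier:
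$$
\lim_{\alpha\to0}z^2\,\Gamma_0(x/z^2,\infty)=\log\big(1+\sqrt{1-e^{-2x}}\big),\qquad x>0. \tag{6}
$$

### 4.2 Where the Loss Falls

The role of $T$ is easiest to see when $\rho=1$. A prior with equal atoms at the multiples of $2z$ has a periodic marginal likelihood. Its likelihood ratio against any null value $t$ is then the same at $t-z$ and $t+z$, so its FAB region is the ordinary $z$-interval. The next theorem, proved in Section S3.2, makes this observation quantitative.

**Theorem 4.2 (Lattice inequality).** *There are $\kappa_0,C>0$, depending only on $\alpha$, with the following property. Let $(p_j)_{j\in\mathbb Z}$ be positive and summable, with $|\log(p_{j+1}/p_j)|\le\kappa\le\kappa_0$. Then every valid region in model (1) satisfies, for every $\delta$,*
$$
\sum_jp_j\,g(\delta+jT)\le\frac{1+C\kappa}{2z^2}\sum_j\big(\sqrt{p_{j+1}}-\sqrt{p_j}\big)^2. \tag{7}
$$
*If $g(\delta+jT)\ge0$ for all but finitely many $j$, then*
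$$
\sum_jg(\delta+jT)\le0. \tag{8}
$$

Thus losses off the lattice $T\mathbb Z$, however large, cannot pay for a gain at zero. For small costs and fixed $B$, only the number of available lattice points matters, as we prove in Section S3.3.

**Theorem 4.3 (Fixed robustness radius).** *For all $\varepsilon>0$ and $B<\infty$, $\Gamma_0(\varepsilon,B)\le2\lfloor B/T\rfloor\varepsilon$. If $B/T$ is not an integer, then*
$$
\lim_{\varepsilon\to0}\frac{\Gamma_0(\varepsilon,B)}{\varepsilon}=2\lfloor B/T\rfloor .
$$
*In particular, a gain at zero is impossible if $B<T$ and possible if $B>T$.*

### 4.3 General Priors

Define
$$
K_T(\pi)=\sup\{\pi(A):\ A\text{ Borel},\ A\cap(A+jT)=\emptyset\text{ for all integers }j\ne0\}.
$$
This equals one for a point mass. For a symmetric unimodal prior, such as the horseshoe, it equals $\pi([-\rho z,\rho z])$. The following result is proved in Section S3.4.

**Theorem 4.4 (Sharp constant for every prior).** *Fix $\alpha$, $\rho$ and $\pi$. Let $\varepsilon\to0$, and let $B_\varepsilon\in(0,\infty]$ satisfy $B_\varepsilon\sqrt{2\varepsilon}/(2\rho)\to\beta\in[0,\infty]$. Then*
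$$
\frac{\Gamma_\pi(\varepsilon,B_\varepsilon)}{\sqrt{2\varepsilon}}\longrightarrow\frac{K_T(\pi)}{z}\,\tanh\beta .
$$
*The limit is unchanged if one allows only intervals that have exact coverage and revert to $U\pm z$ as $|V|\to\infty$.*

Since $1-b/z\sim\sqrt{2\varepsilon}/z$, the upper bound in (5) is sharp at small cost for every fixed $\alpha$ and $\rho$. The factor $\tanh\beta$ is the price of reverting to PPI early. To retain a fixed share of the best gain, a method must tolerate small losses out to biases of order $\rho/\sqrt\varepsilon$.

### 4.4 Consequences for Mean Estimation

We now return to sampled data. Let $\mathbb P$ be a law under which $Y$ is bounded and $f(X)=\mathbb E[Y\mid X]$. Assume $\sigma_0^2=\mathrm{var}(f(X))>0$, $\sigma_1^2=\mathrm{var}(Y-f(X))>0$ and $n/(n+N)\to\lambda\in[0,1)$. The PPI++ estimator then has asymptotic variance $s^2/n$, where $s^2=\sigma_1^2+\lambda\sigma_0^2$, and $\rho=\sigma_1/s$.

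For fixed $t$ and large $n$, define
$$
\frac{d\mathbb P_{n,t}}{d\mathbb P}(x,y)=\Big(1+\frac{t\lambda(f(x)-\theta^\star)}{s\sqrt n}\Big)\Big(1+\frac{t(y-f(x))}{s\sqrt n}\Big),
$$
and let $\theta_{n,t}$ be the mean of $Y$ under this law. Its standardised rectifier $-\sqrt n\Delta/\sigma_1$ tends to $\rho t$. The next result is proved in Section S3.5.

**Proposition 4.5 (Transfer to PPI).**

*(i) In this setting, let $\mathcal C_n$ be any regions based on the labelled and unlabelled data, with $\liminf_n\Pr_{n,t}(\theta_{n,t}\in\mathcal C_n)\ge1-\alpha$ for each $t$. Put*
$$L(\rho t)=\limsup_n\sqrt n\,\mathbb E_{n,t}[\mathrm{vol}(\mathcal C_n)]/s.$$
*Then (4), (7), (8) and all the upper bounds on the gain above hold for this $L$.*

*(ii) Let $w:[-\infty,\infty]\to(0,1)$ be continuous. Consider any sequence of laws along which the studentised errors of $\widehat\theta$ and $\pm\widehat\Delta$ converge to the centred law in (1), with ratio-consistent standard errors and a consistent estimator of $\rho$. Then the plug-in version of (2) has coverage tending to $1-\alpha$. If the standardised rectifier tends to $\delta\in\mathbb R$, the expected ratio of its volume to that of the PPI interval tends to $1-g(\delta)$.*

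## 5 Examples

**Ninety per cent intervals.** Take $\alpha=0.1$, as in Cortinovis and Caron (2025). By Theorem 4.1, gains of 10%, 15% and 18% require costs of at least about 1.9%, 5.6% and 10.3%. Their biased-predictions study has $n=200$, unit residual variance and $\rho=1$. There, $T$ corresponds to a prediction bias of $2z/\sqrt{200}\approx0.23$. In the Gaussian limit, any method that beats PPI at zero bias must lose at a nonzero multiple of this value.

**The modified Pratt interval.** The lower bound in (5) uses a step spending function, which for $\rho=1$ essentially gives the interval of Benjamini et al. (1998). By (S6) below, at small cost it achieves a fraction $2\Phi(\rho z)-1$ of the best gain at zero. The intervals of Theorem 4.4 recover the rest.

**The horseshoe.** At high confidence levels, horseshoe FAB-PPI lies at the expensive end of the trade-off. We prove the following in Section S3.6.

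**Proposition 5.1 (Cost of the horseshoe).** *For $\rho=1$, as $\alpha\to0$, the level $1-\alpha$ FAB region under the unit-scale horseshoe prior satisfies*
$$g(0)\le\frac{\log2+o(1)}{z^2},\qquad g(T)\le-(1-o(1))\frac{\log z}{z^2}.$$

Its ratio of cost to gain therefore diverges, although very slowly. By (6), any fixed fraction below one of its gain at zero is available at cost $O(z^{-2})$.

## 6 Discussion and Extensions

No choice of prior or confidence procedure removes the intermediate-bias loss of scalar FAB-PPI while keeping a gain. We have found the least possible loss in two regimes, small cost and high confidence.

At fixed $\alpha$ and moderate cost, we have only the bracket (5), whose lower end can be uninformative for small $\rho$. The limits in Theorems 4.3 and 4.4 are not claimed to be uniform in $\rho$ or $\pi$. The intervals that approach them use Gaussian deconvolution and may need very small $\varepsilon$, whereas the step construction applies at every cost. Finally, our argument is specific to a scalar target and does not address the volume of joint regions.

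---

## S1 Additional Background Material

All our impossibility results start from Pratt's argument, applied along a line in the parameter space.

**Lemma S1.** *Let $c>0$, let $(p_j)_{j\in\mathbb Z}$ be positive and summable, and put $m(y)=\sum_jp_j\phi(y-jc)$. For each $\tau$, the function $\Lambda(y)=m(\tau+y)/\phi(y)$ is strictly convex. It has a sublevel set $[-u,v]$, depending on $\tau$, with*
$$\Phi(-u)+\Phi(-v)=\alpha,\qquad\Lambda(-u)=\Lambda(v).$$
*With $M(\tau)=\int_{\tau-u}^{\tau+v}m$, every valid region satisfies*
$$
\sum_jp_jL(\delta+j\rho c)\ge\int M(\tau)\,d\tau\qquad\text{for all }\delta. \tag{S1}
$$

*Proof.* The function $\Lambda$ is a positive combination of exponentials with slopes of both signs. It is therefore strictly convex and diverges at both ends, which gives the first claim.

At the parameter $(t,\delta+\rho t)$, the variable $V-\rho U$ is independent of $U$, and its law does not depend on $t$. On this line, $\mathcal C$ is thus a randomised confidence region for $t$ based on $U\sim\mathcal N(t,1)$. The Neyman–Pearson lemma gives $\sum_jp_j\Pr_{t=jc}(\tau\in\mathcal C)\ge M(\tau)$. Integrating over $\tau$ proves (S1). ∎

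Note that $u,v>z_{1-\alpha}\ge0$ and $u+v\ge2z$.

## S2 Derivations

Let $Z,Z'$ be independent standard normal variables, and put $\sigma=\sqrt{1-\rho^2}$. For bounded $k$, define
$$
Dk(\delta)=\tfrac12\mathbb E[k(\delta+Z+T/2)-k(\delta+Z-T/2)].
$$

### S2.1 Small Perturbations of PPI

**Lemma S2.** *Let $|k|\le A$ and $w=\frac12+h\phi(z)k/\alpha$. For small $h>0$, the region $\mathcal C_w$ has*
$$
g(\delta)=\frac hzDk(\delta)-\frac{h^2}2\mathbb E[k(\delta+\xi)^2]+O\big(h^3\,\mathbb E[k(\delta+\xi')^2]\big). \tag{S2}
$$
*Here $\xi,\xi'$ have Gaussian tails and laws depending only on $\alpha,\rho$, and the implied constant depends only on $\alpha,A$. If $k$ is Lipschitz, then $\mathcal C_w$ is an interval once $h$ is small in terms of $\alpha$, $A$ and the Lipschitz constant.*

*Proof.* By equivariance, take $\mu=0$, $U=Z$ and $V=\delta+\rho Z+\sigma Z'$. Then $S_t=\delta+\sigma Z'+\rho t$ and
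$$L(\delta)=\mathbb E\int\{\Phi(t+v(S_t))-\Phi(t-u(S_t))\}\,dt.$$
With $x=hk(S_t)$, we have $v=z+x+zx^2/2+O(|x|^3)$ and $u=z-x+zx^2/2+O(|x|^3)$. By Taylor's theorem, the integrand is
$$
\Phi(t+z)-\Phi(t-z)+\Big(\frac{tx^2}{2}-x\Big)\{\phi(t-z)-\phi(t+z)\}+O(|x|^3e^{-t^2/4}).
$$
The term free of $x$ contributes $2z$, and the linear term contributes $-2hDk(\delta)$.

The function $t\{\phi(t-z)-\phi(t+z)\}/(2z)$ is a probability density. Let $\zeta$ have this density, independently of $Z'$. Then (S2) holds with $\xi=\sigma Z'+\rho\zeta$ and $\xi'=\sigma Z'+\sqrt2\rho Z$.

For Lipschitz $k$ and small $h$, both $t+v(S_t)$ and $t-u(S_t)$ increase in $t$. Hence $\mathcal C_w$ is an interval. ∎

### S2.2 Prescribing the Gain

**Lemma S3.** *Let $G$ be continuous, with $(1+\delta^2)G(\delta)$ tending to a finite limit as $|\delta|\to\infty$. Suppose that $\sum_jG(\cdot+jT)$ equals a constant $\omega$. For each $\eta>0$, there is a bounded Lipschitz $k$ such that*
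$$
k(x)=\omega\,\mathrm{sign}(x)+O\Big(\frac1{1+|x|}\Big),\qquad|Dk(\delta)-G(\delta)|\le\frac\eta{1+\delta^2}.
$$
*If $G\ge0$ and $\omega>0$, one can also ensure $Dk>0$ everywhere.*

*Proof.* Put $F(x)=-\omega+2\sum_{j\ge0}G(x-T/2-jT)$. Then
$$F(x)=\omega\,\mathrm{sign}(x)+O\Big(\frac1{1+|x|}\Big),\qquad F(x+T/2)-F(x-T/2)=2G(x).$$

Let $J$ be the square of the inverse Fourier transform of a nonzero, real, even function in $C_c^\infty$, normalised to have integral one. It is a Schwartz density, positive almost everywhere, with compactly supported Fourier transform. The same holds for $J_R(x)=RJ(Rx)$.

Dividing the Fourier transform of $J_R$ by that of $\phi$ gives a real Schwartz function $\widetilde J_R$, of integral one, with $\widetilde J_R*\phi=J_R$. Set $k=F*\widetilde J_R$. It is bounded and Lipschitz, has the stated tails, and satisfies $Dk=G*J_R$. This also proves the positivity claim.

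Finally, $(1+\delta^2)G(\delta)$ is bounded and uniformly continuous. Hence $\sup_\delta(1+\delta^2)|G(\delta-x)-G(\delta)|$ is $O(1+x^2)$ and tends to zero as $x\to0$. Dominated convergence gives the required approximation for large $R$. ∎

We use the tent functions $H_r(x)=(1-|x|/r)_+$, for which $\sum_jH_T(\cdot+jT)=1$. We also use
$$
G_*(\delta)=\frac1{1+\delta^2}-H_T(\delta)\sum_j\frac1{1+(\delta+jT)^2}.
$$
This function satisfies the hypotheses of Lemma S3 with $\omega=0$, and equals $(1+\delta^2)^{-1}$ for $|\delta|\ge T$.

## S3 Proofs

### S3.1 Theorem 4.1 – Gain at a Given Cost

Apply Lemma S1 with spacing $c=a+b$ and weights $p_j=q^{|j|}$. Fix $\tau$.

**Locating the optimal test.** Since $m(y+c)\ge qm(y)$, we have $\Lambda(a)\ge\Lambda(-b)$. If $v>a$, then $u<b$, so $a$ lies inside $[-u,v]$ and $-b$ lies outside it. This would give $\Lambda(a)<\Lambda(-b)$. Hence $v\le a$, and by symmetry $u\le a$. Consequently $b\le u,v\le a$, and
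$$
\int_b^u\phi=\int_v^a\phi,\qquad\text{so that}\qquad q(a-v)\le u-b. \tag{S3}
$$

**Reduction to a one-sided sum.** Let $I_0=[-b,b]$, let $I_j=[-b,a]$ for $j>0$, and let $I_j=[-a,b]$ for $j<0$. Write $s_j=\tau-jc$. We claim that
$$
M(\tau)\ge\sum_jq^{|j|}\int_{I_j}\phi(y+s_j)\,dy. \tag{S4}
$$
Integrated over $\tau$, the right side becomes $2b+c\sum_{j\ne0}q^{|j|}$. Thus (S4) and (S1) imply (4).

Pair the left endpoint for index $j\ge0$ with the right endpoint for index $j+1$. The difference between the two sides of (S4) is then $E_++E_-$, where
$$
E_+=\sum_{j\ge0}q^j\Big\{\int_0^{u-b}\phi(s_j-b-x)\,dx-q\int_0^{a-v}\phi(s_j-b-x)\,dx\Big\},
$$
and $E_-$ is the same expression with $(\tau,u,v)$ replaced by $(-\tau,v,u)$. It suffices to prove $E_+\ge0$.

Put $W(s)=e^{-(s-c/2)^2/2}$. Using $q=e^{-c(a-b)/2}$ and completing squares, we find that $E_+$ is, term by term, a common positive multiple of
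$$
\sum_{j\ge0}W(s_j)\Big\{\int_0^{u-b}e^{s_jx}\phi(b+x)\,dx-\int_0^{a-v}e^{(s_j-c)x}\phi(a-x)\,dx\Big\}. \tag{S5}
$$
Without the exponential factors, the two integrals are equal by (S3).

**The case $\tau<c$.** A term with $0\le s_j<c$ is nonnegative by (S5). If $s_j<0$, then $\psi(x)=\phi(s_j-b-x)$ decreases on $[0,\infty)$. By (S3),
$$\int_0^{u-b}\psi\ge\int_0^{q(a-v)}\psi\ge q\int_0^{a-v}\psi,$$
so this term is nonnegative too.

**The case $\tau\ge c$.** All sums over $j$ in this case run over $j\ge0$. By (S5), it suffices to show
$$\sum_jW(s_j)e^{(s_j-c)x}\le\sum_jW(s_j)\le\sum_jW(s_j)e^{s_jx},\qquad0\le x\le c.$$
The first inequality is an equality at $x=0$. It holds at $x=c$ because $W(s_j)e^{(s_j-c)c}=W(s_{j+1})$. Convexity gives it in between.

For the second inequality, it is enough that $\sum_js_jW(s_j)\ge0$. Let $r\in[0,1)$ be the fractional part of $\tau/c$. The points $s_j$ include $rc$ and $(1+r)c$, and the negative ones are $(r-i)c$ for $i\ge1$. Hence
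$$
\frac{\sum_js_jW(s_j)}{cW(rc)}\ge r+e^{-c^2r}-\sum_{i\ge1}(i-r)e^{-c^2\{i(i-1)/2+i(1-r)\}}.
$$
As $\alpha\le1/2$, we have $c\ge2z>4/3$. It follows that
$$r+e^{-c^2r}\ge c^{-2}(c^2r+e^{-c^2r})\ge c^{-2}.$$
The term $i=1$ is at most $1/(ec^2)$. For $i\ge2$, we have $i-r\le(i-1)e^{1-r}$, so the $i$th term is at most $(i-1)e^{-c^2(i-1)}$. These bounds sum to $1/\{4\sinh^2(c^2/2)\}\le c^{-4}$. Since $1/e+9/16<1$, the right side of the previous estimate for $\sum_js_jW(s_j)$ is positive. This proves (4).

If the cost is at most $\varepsilon$, then $L\le c$ and every term of (4) is nonnegative. The term $j=0$ gives $L(\delta)\ge2b$, that is, $g(\delta)\le1-b/z$.

**Attainment.** In (2), take $(u,v)=(b,a)$ on $[0,\infty)$ and $(u,v)=(a,b)$ on $(-\infty,0)$. The region is an interval of length $b+\min\{a,\max(b,|V|/\rho)\}\le c$. Therefore its cost is at most $\varepsilon$, and
$$
z\,g(0)=z-b-\int_b^a\Phi(-\rho y)\,dy. \tag{S6}
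$$
For $x\ge0$,
$$\frac{\Phi(-\rho(b+x))}{\Phi(-\rho b)}\le e^{-\rho^2(bx+x^2/2)}\le\frac{\phi(b+\rho^2x)}{\phi(b)}.$$
Also $\int_b^a\phi=2\int_b^z\phi\le2(z-b)\phi(b)$. The integral in (S6) is thus at most $2\rho^{-2}\Phi(-\rho b)(z-b)$. As $b\ge z_{1-\alpha}$, (5) follows. ∎

### S3.2 Theorem 4.2 – Lattice Inequality

Apply Lemma S1 with spacing $2z$, and fix $\tau$. Suppose first that $u<z<v$. Put $x=z-u$ and $y=v-z$, so that $y>x>0$.

The bound $m(\cdot+2z)\ge e^{-\kappa}m$ gives $\Lambda(z+x)\ge e^{2zx-\kappa}\Lambda(-u)$. Since $z+x\in[-u,v]$, we conclude that $x\le\kappa/(2z)$. For small $\kappa_0$, expanding $\int_{z-x}^z\phi=\int_z^{z+y}\phi$ yields
$$y-x=zx^2(1+O(\kappa)).$$

Set $r_j=\tau-z-2zj$, $A_j=\int_0^x\phi(r_j+t)\,dt$ and $A'_j=\int_0^y\phi(r_j+t)\,dt$. Then
$$
\int_{\tau-z}^{\tau+z}m-M(\tau)=\sum_j(p_jA_j-p_{j+1}A'_j).
$$
For $0<A<A'$ and real $P,Q$, the Cauchy–Schwarz inequality gives
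$$P^2A-Q^2A'\le(P-Q)^2\frac{AA'}{A'-A}.$$
For $t\in[0,y]$, we have $\phi(r_j+t)=\phi(r_j)e^{O(\kappa(1+|r_j|))}$. Moreover, $xy/(y-x)=(1+O(\kappa))/z$. Hence, for a constant $C'$ depending only on $\alpha$,
$$
\int_{\tau-z}^{\tau+z}m-M(\tau)\le\frac1z\sum_j\big(\sqrt{p_{j+1}}-\sqrt{p_j}\big)^2\phi(r_j)e^{C'\kappa(1+|r_j|)}.
$$
The same bound holds by reflection when $v<z<u$, and trivially when $u=v=z$. Integrating over $\tau$, applying (S1) and dividing by $2z$ proves (7).

For (8), take $p_j=e^{-\kappa|j|}$. The right side of (7) is then $O(\kappa)$. Let $\kappa\downarrow0$, using monotone convergence on the nonnegative terms. ∎

### S3.3 Theorem 4.3 – Fixed Robustness Radius

Let $\ell=\lfloor B/T\rfloor$. In (8) with $\delta=0$, the $2\ell$ terms with $0<|j|\le\ell$ are at least $-\varepsilon$, and those with $|j|>\ell$ are nonnegative. Hence $g(0)\le2\ell\varepsilon$. If $\ell=0$, PPI attains this bound.

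Suppose $\ell\ge1$ and $B>\ell T$. Put $r=\min(B-\ell T,T/2)$ and, for small $\eta>0$,
$$
G=2\ell H_r-\sum_{0<|j|\le\ell}H_r(\cdot-jT)+\eta G_* .
$$
Its lattice sums vanish, and $G(\delta)=\eta/(1+\delta^2)$ for $|\delta|\ge B$.

Take $k$ from Lemma S3 with tolerance $\eta/2$. As $k(x)=O(1/(1+|x|))$, both expectations in (S2) are $O(1/(1+\delta^2))$. For small $h$, therefore,
$$
\Big|\frac zh\,g(\delta)-G(\delta)\Big|\le\frac\eta{1+\delta^2}\qquad\text{for all }\delta.
$$
It follows that $g\ge0$ outside $[-B,B]$. With $C_*=1+\sup|G_*|$, we also have
$$g\ge-\frac hz(1+C_*\eta),\qquad g(0)\ge\frac hz(2\ell-C_*\eta).$$
Choose $h=z\varepsilon/(1+C_*\eta)$. Let $\varepsilon\to0$, and then $\eta\to0$. ∎

### S3.4 Theorem 4.4 – Sharp Constant for Every Prior

Write $B=B_\varepsilon$.

**Upper bound.** Let $h=\sqrt{2\varepsilon}$. For a region allowed in Definition 3.1, put $\bar g(\delta)=g(\delta)+\varepsilon1_{\{|\delta|\le B\}}$, which is nonnegative.

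If $\beta<\infty$, fix a finite $\beta'>\beta$ and let $F(x)=\cosh((\beta'-x)_+)/\cosh\beta'$. If $\beta=\infty$, let $\beta'=\infty$ and $F(x)=e^{-x}$. In both cases,
$$F(0)=1,\qquad|F'|\le F,\qquad\int_0^{\beta'}(F^2+F'^2)=\tanh\beta'.$$
For small $h$ and $\delta\in[0,T)$, the condition $|\delta+jT|\le B$ implies $zh|j|\le\beta'$.

Apply (7) with $p_j=F(zh|j|)^2e^{-\eta|j|}$, and let $\eta\downarrow0$. The range on which $F$ is constant contributes only $O(\eta)$ to the right side. By Riemann sums,
$$
\begin{aligned}
\sum_jF(zh|j|)^2\,\bar g(\delta+jT)&\le\frac{h^2}2\sum_{zh|j|\le\beta'}F(zh|j|)^2+\frac{1+O(h)}{2z^2}\sum_j\{F(zh|j+1|)-F(zh|j|)\}^2\\
&=\frac hz(\tanh\beta'+o(1)),
\end{aligned}
$$
uniformly over the region and over $\delta\in[0,T)$. For any fixed integer $R$, this gives
$$
\sum_{|j|\le R}\bar g(\delta+jT)\le\frac hz(\tanh\beta'+o(1)). \tag{S7}
$$
The argument with $F(x)=e^{-x}$ applies to every $B$ and every $\delta\in\mathbb R$. It shows that $\sup\bar g=O(h)$.

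Let $\pi_j$ be the restriction of $\pi(\cdot+jT)$ to $[0,T)$, and let $f_j$ be its density with respect to $\nu=\sum_j\pi_j$. Selecting a maximising index at each point shows that $K_T(\pi)=\int\max_jf_j\,d\nu$. By (S7),
$$
\int g\,d\pi\le\int\bar g\,d\pi\le\frac hzK_T(\pi)(\tanh\beta'+o(1))+O(h)\,\pi(|\delta|\ge RT).
$$
Divide by $h$ and let $\varepsilon\to0$. Then let $R\to\infty$ and, if $\beta$ is finite, $\beta'\downarrow\beta$.

**Choice of profile.** For the lower bound we may assume $\beta>0$. Fix $\eta\in(0,1)$. By inner regularity, there is a nonempty compact set $A$, disjoint from its translates by nonzero multiples of $T$, with $\pi(A)\ge K_T(\pi)-\eta$.

For small $r$, the function $G_0=(1-\mathrm{dist}(\cdot,A)/r)_+$ has lattice sum $P=\sum_jG_0(\cdot+jT)\le1$. Then $G=G_0+(1-P)H_T$ is continuous, nonnegative and compactly supported, with lattice sum one. Lemma S3 gives a bounded Lipschitz $k$ such that
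$$
k(x)=\mathrm{sign}(x)+O\Big(\frac1{1+|x|}\Big),\qquad Dk>0,\qquad\int Dk\,d\pi\ge K_T(\pi)-2\eta.
$$
Applied to $G_*$, the lemma also gives a Lipschitz $k_*(x)=O(1/(1+|x|))$ with $Dk_*(\delta)\ge\frac12(1+\delta^2)^{-1}$ for $|\delta|\ge T$.

Now set $h=(1-\eta)\sqrt{2\varepsilon}$, fix $0<\beta'<(1-\eta)\beta$, and define
$$
\chi(x)=\tanh\Big(\Big(\beta'-\frac{h|x|}{2\rho}\Big)_+\Big),\qquad k_h=k\chi+h^2k_* .
$$
Use $k_h$ in Lemma S2. These functions are uniformly bounded, uniformly Lipschitz and vanish at infinity. For small $h$, the region is therefore an interval with exact coverage that reverts to PPI. The term $h^2k_*$ changes the right side of (S2) by $O(h^3)$.

**The gain.** As $\chi$ is $O(h)$-Lipschitz, (S2) shows that
$$g(\delta)/h\to z^{-1}\tanh\beta'\,Dk(\delta)$$
boundedly, and uniformly on compact sets. Since $Dk$ is continuous and positive, $g>0$ on any fixed interval $[-R,R]$ for small $h$.

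**The cost.** For $|\delta|>R$, write $k\chi=\chi(\delta)k+k\,(\chi-\chi(\delta))$. The tail estimate for $k$ gives, uniformly in such $\delta$,
$$
D(k\chi)(\delta)=\chi(\delta)Dk(\delta)+\mathrm{sign}(\delta)D\chi(\delta)+O(h/R),
$$
$$
\mathbb E[k_h(\delta+\xi)^2]=\chi(\delta)^2+O(1/R+h).
$$
Almost everywhere, $|\chi'|\le h(1-\chi^2)/(2\rho)$. Since $T=2\rho z$, it follows that
$$|D\chi(\delta)|\le\frac{zh}2\{1-\chi(\delta)^2\}+O(h^2).$$
Insert these estimates in (S2) and drop the nonnegative term $\chi Dk$. This gives
$$
g(\delta)\ge-\frac{h^2}2\{1-\chi(\delta)^2\}-\frac{h^2}2\chi(\delta)^2-O(h^2/R+h^3)=-\frac{h^2}2\{1+O(1/R+h)\}.
$$
Taking $R$ large and then $\varepsilon$ small yields $g\ge-\varepsilon$ everywhere.

**The radius.** Suppose $B$ is finite. The choice of $\beta'$ ensures that, for small $\varepsilon$, the support of $\chi$ lies in $[-\gamma B,\gamma B]$ for a fixed $\gamma<1$. In particular, $1/B=O(h)$.

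For $|\delta|>B$, the function $k\chi$ therefore contributes $O(e^{-c_0\delta^2})$ to (S2), for some $c_0>0$. Hence
$$
g(\delta)\ge\frac{h^3/(2z)-O(h^6)}{1+\delta^2}-O(e^{-c_0\delta^2}).
$$
This is positive for small $h$, because $e^{-c_0\delta^2}=o(|\delta|^{-5})$ and $|\delta|^{-3}=O(h^3)$.

The interval thus meets both constraints of Definition 3.1, and
$$
\liminf_{\varepsilon\to0}\frac{\Gamma_\pi(\varepsilon,B_\varepsilon)}{\sqrt{2\varepsilon}}\ge\frac{1-\eta}z\,(K_T(\pi)-2\eta)\tanh\beta' .
$$
Let $\beta'\uparrow(1-\eta)\beta$, and then $\eta\downarrow0$. ∎

### S3.5 Proposition 4.5 – Transfer to PPI

(i) The first factor of $d\mathbb P_{n,t}/d\mathbb P$ changes the law of $X$, and the second changes the law of $Y$ given $X$. Their scores are bounded and orthogonal. The total information for $t$ is
$$\frac{\sigma_1^2+\lambda^2\sigma_0^2(n+N)/n}{s^2}\to1.$$
The experiments are therefore locally asymptotically normal, with limit $\mathcal N(t,1)$. Also $\theta_{n,t}=\theta^\star+ts/\sqrt n+c_1t^2/n$ for a constant $c_1$.

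When experiments converge to a dominated limit, every pointwise limit of power functions is a power function in the limit experiment (van der Vaart, 1998, Theorem 15.1). Apply this along subsequences, on a finite parameter set, to the tests that accept when $\theta_{n,\tau}\in\mathcal C_n$. In the notation of Lemma S1, for every $\tau$ and every integer $J$,
$$
\liminf_n\sum_{|j|\le J}p_j\Pr\nolimits_{n,jc}(\theta_{n,\tau}\in\mathcal C_n)\ge M(\tau)-\sum_{|j|>J}p_j .
$$
On $[-R,R]$, the derivative of $\tau\mapsto\theta_{n,\tau}$ is uniformly $(1+o(1))s/\sqrt n$. A change of variable and Fatou's lemma give
$$
\sum_{|j|\le J}p_jL(j\rho c)\ge\int_{-R}^RM(\tau)\,d\tau-2R\sum_{|j|>J}p_j .
$$
Let $J\to\infty$, and then $R\to\infty$. This is (S1) at $\delta=0$, and translating $t$ gives it for every $\delta$. Our upper bounds on the gain used validity only through (S1).

(ii) Pass to a subsequence along which the standardised rectifier converges in $[-\infty,\infty]$, to $\delta$ say. At the true parameter, the plug-in pair $(U-\mu,S_\mu)$ converges in law to $(Z,\delta+\sigma Z')$. The functions $u,v$ are continuous on the extended line, and the two limiting coordinates are independent. The coverage therefore tends to $1-\alpha$.

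In standard-error units, the volume is
$$\int1\{-v(V+\widehat\rho r)\le r\le u(V+\widehat\rho r)\}\,dr,$$
and the integrand vanishes outside a fixed bounded set. For finite $\delta$, the limit law of $V$ has a density. As the graphs of $u$ and $v$ are null sets, the limiting probability of either equality is zero for almost every $r$. Weak convergence and dominated convergence finish the proof. ∎

### S3.6 Proposition 5.1 – Cost of the Horseshoe

For $\rho=1$, the region is a translate of the FAB region for $\delta$ based on $V$. The horseshoe marginal $m$ is a scale mixture of centred normal densities, so it is positive, even and decreasing in $|y|$. It also satisfies $m(y)=O(y^{-2})$ (Cortinovis and Caron, 2025, Section S1.1).

As in Lemma S1, the acceptance interval $[\tau-u,\tau+v]$ satisfies
$$\frac{\phi(v)}{\phi(u)}=\frac{m(\tau+v)}{m(\tau-u)}.$$
Put $z'=z_{1-\alpha}=z-(\log2+o(1))/z$. Since $u,v\ge z'$, we have $L\ge2z'$, which is the first claim.

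Fix $R$, and let $|\tau-z|\le R$ with $z>R$. Then $\tau>0$, so $\Lambda(z)<\Lambda(-z)$. This forces $z'\le u\le z\le v$. Hence $m(\tau-u)$ is bounded below in terms of $R$, while $m(\tau+v)=O(z^{-2})$. It follows that $v^2\ge z'^2+4\log z-O_R(1)$, and so
$$v\ge z'+(2-o(1))\frac{\log z}{z}$$
uniformly over these $\tau$. Therefore
$$
\begin{aligned}
L(2z)&\ge2z'+\int_{z-R}^{z+R}\{\Phi(\tau+v-2z)-\Phi(\tau+z'-2z)\}\,d\tau\\
&\ge2z+\{2\Pr(|Z|\le R)-o(1)\}\frac{\log z}z .
\end{aligned}
$$
Dividing by $2z$ and letting $R\to\infty$ proves the second claim. ∎
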